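# Optimal Variance Trade-offs for Pure Differentially Private Euclidean Distance Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parties publish $\varepsilon$-differentially private sketches of vectors $x,y\in\mathbb R^d$, and an analyst wants to estimate $t^2=\Vert x-y\Vert_2^2$. With $k$ rows, the unbiased estimator of Stausholm (PODS 2021) and the later estimators based on private CountSketch all have a noise variance that grows at least linearly in $k$. We give a linear sketch with $(1+o(1))k$ rows and update time $O(\log k)$, together with an unbiased estimator of variance
$$\frac2k t^4+O\left(\frac{\log^2k}{\varepsilon^2}t^2+\frac1{\varepsilon^4}\right).$$
More generally, for every $1\le w\le k$ we obtain noise variance $O(\varepsilon^{-2}t^2\log^2(2k/w)+\varepsilon^{-4}w)$.

Most of the paper proves that this entire trade-off is optimal, including the square on the logarithm. The lower bound covers every sketch that can be updated in a stream, with any size, any noise distribution and any estimator. In particular, if relative error $\alpha$ is allowed, the optimal additive error of such sketches for the distance $t$, at constant success probability, is $\Theta(\varepsilon^{-1}\log(1/\alpha))$. Earlier upper bounds were polynomial in $1/\alpha$.

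## 1 Introduction

A public random projection $S$ lets parties compare vectors without interacting. Each party publishes a short sketch once, and the distance between two inputs is later estimated from their sketches. To protect an input $x$ with differential privacy [7], its owner publishes $Sx+\eta$ for a secret noise vector $\eta$.

The noise changes the role of the number of rows. Additional rows make the projection more accurate, but each of them also contributes noise. We ask how much of this conflict is inherent under *pure* differential privacy, for arbitrary real inputs. Throughout, $t=\Vert x-y\Vert_2$, and inputs are neighbors if their $\ell_1$-distance is at most 1.

### 1.1 Differentially Private Sparse Projections

Kenthapadi et al. [12] studied this problem with Gaussian noise. Stausholm [20] obtained pure privacy by adding Laplace noise to the Sparser Johnson-Lindenstrauss Transform (SJLT) of Kane & Nelson [11].

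**Theorem 1** ([20, Theorem 3]). *Let $0<\alpha,\beta<1/2$. There is an $\varepsilon$-differentially private sketch $(S,Sx+\eta)$ with $k=\Theta(\alpha^{-2}\log(1/\beta))$ rows, $s=O(\alpha^{-1}\log(1/\beta))$ non-zeros per column and update time $O(s)$, which admits an unbiased estimator for $t^2$ with*
$$\operatorname{Var}[\hat E_{SJLT}]\le\frac2kt^4+O\left(\frac{s}{\varepsilon^2}t^2+\frac{s^2}{\varepsilon^4}k\right).$$

**Note 1.** The variance calculation also applies with $s=1$, where $S$ is a CountSketch [6]. This gives
$$\frac2kt^4+O\left(\frac{t^2}{\varepsilon^2}+\frac{k}{\varepsilon^4}\right).\tag{1}$$
As far as we know, (1) is the best bound that follows from previous work, so we use it as our baseline.

**Note 2.** Both [12] and [20] observe that the best $k$ depends on the unknown distance. For (1) it is $k\approx\varepsilon^2t^2$. No single width suits all pairs of inputs.

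### 1.2 New Contributions

Our main theorem removes the term $k/\varepsilon^4$, or reduces it to any chosen level $w/\varepsilon^4$.

**Theorem 2.** *Let $\varepsilon>0$, and let $d\ge1$, $k\ge2$ and $1\le w\le k$ be integers. There is a random $k'\times d$-matrix $S$, where $k'=O(k)$ and $k'=(1+o(1))k$ if $w=o(k)$, with the following property. For $x,y\in\mathbb R^d$ and independent $\eta,\mu\sim\operatorname{Lap}(1/\varepsilon)^{k'}$, one can compute from $Sx+\eta$ and $Sy+\mu$ an estimator $\hat E_{MS}$ such that:*

1. *$\hat E_{MS}$ has expectation $t^2$.*
2. $\displaystyle\operatorname{Var}[\hat E_{MS}]\le\frac2kt^4+O\left(\frac{\log^2(2k/w)}{\varepsilon^2}t^2+\frac{w}{\varepsilon^4}\right).$
3. *Releasing $(S,Sx+\eta)$ is $\varepsilon$-differentially private.*
4. *A stream update takes time $O(\log k)$.*
5. *Sketching takes time $O(\Vert x\Vert_0\log k+k)$, and estimation takes time $O(k)$.*

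The construction splits the privacy budget between sketches of different widths. One might hope to avoid this cost with correlated noise or a better matrix. We show that this is impossible. A sketch is *updatable* if a released sketch of $x$ can be turned into a sketch of $x+v$ without knowing $x$ (Definition 2). Every sketch $Sx+\eta$ with data-independent noise is updatable.

**Theorem 3.** *For every $C\ge1$ there are $c,C'>0$ such that the following holds for $0<\varepsilon\le1$, $w\ge1$, $k\ge C'w$ and $d\ge k$. Suppose that an updatable $\varepsilon$-differentially private sketch, of any size, admits a possibly biased estimator $\hat E$ with*
$$\operatorname E[(\hat E-t^2)^2]\le\frac Ckt^4+Vt^2+\frac{Cw}{\varepsilon^4}\qquad\text{for all }x,y\in\mathbb R^d.$$
*Then $V\ge c\,\varepsilon^{-2}\log^2(k/w)$.*

Taking $w=1$, the improvements are as follows.

- The distance-independent term falls from $s^2k/\varepsilon^4$ in Theorem 1, and from $k/\varepsilon^4$ in (1), to $1/\varepsilon^4$.
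- The SJLT has $s=\Omega(\sqrt k)$. We replace $s$ by $\log^2k$ in the middle term and by $\log k$ in the update time.
- Our estimator also satisfies (1) at every distance (Note 3), so nothing is lost against the baseline.
- With relative error $\alpha$, the additive error for the distance becomes logarithmic in $1/\alpha$, which is optimal (Corollary 1).

Section 4 develops the tools for the lower bound. Section 5 proves Theorem 2 and does not depend on Section 4. Section 6 proves Theorem 3, and Section 7 compares the sketches.

## 2 Related Work

### 2.1 Private Versions of CountSketch

Pagh & Thorup [19] and Zhao et al. [21] analyze noisy CountSketch for frequency estimation. Li & Li [14] use a variant with Gaussian noise for inner products. Pagh & Sejer [17] also estimate inner products from private CountSketches. Their error has a noise term that grows with the width, and they balance it using the norms of the inputs.

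Under continual release, Epasto et al. [8] estimate the second frequency moment from a purely private CountSketch. Aamand et al. [1] use a Johnson-Lindenstrauss projection for this task. Their additive error is polynomial in the inverse relative error, and they ask for the right trade-off. We determine the corresponding trade-off for distance sketches that are released once.

### 2.2 Sketches with Several Scales

Keeping one sketch per scale and selecting among them afterwards is a classical idea, going back to Flajolet & Martin [9]. Pagh & Stausholm [18] use it in a private sketch for the size of a symmetric difference. In distinct counting, the scales come from subsampling. Subsampling can miss a coordinate that carries most of a Euclidean norm, so in our sketch every coordinate enters every level.

### 2.3 Lower Bounds

McGregor et al. [15] prove that two parties need additive error $\tilde\Omega(\sqrt n)$ to compute the Hamming distance of $n$-bit strings privately. This concerns a single scale, and gives no bound on $V$ that grows with $k$. Costs that accumulate over scales are known for the space complexity of moment estimation [5] and for private continual counting [3, 10]. We do not use these results.

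Our proof borrows several classical tools. These are the representation of an experiment by its likelihood ratios [4], differentiation of entropy along a semigroup as in McKean [16], the Mecke formula [13], the covering argument behind the Hardy-Littlewood maximal inequality, and Hunt-Stein averaging over translations. Identity (10) is an analogue of the variance formula for point process innovations [2].

## 3 Preliminaries

### 3.1 Notation

Let $\mathcal V=\{\pm e_1,\dots,\pm e_d\}$. Outside Section 5, the letters $i,j$ denote elements of $\mathcal V$, and $\operatorname{avg}_i$ and $\operatorname{avg}_{i,j}$ are uniform averages over $\mathcal V$ and $\mathcal V^2$. For a real random variable $Z$, write $\Vert Z\Vert=\operatorname E[Z^2]^{1/2}$. The *logarithmic measure* of $I\subseteq(0,\infty)$ is $\int_I d\tau/\tau$.

### 3.2 Differential Privacy

A *sketch* consists of a public random seed and, for each seed and input $x$, a distribution $\mathcal P_x$ of messages. Message spaces are standard Borel, and all maps are measurable. Given the seed, the parties draw their messages independently. An estimator sees the seed and both messages.

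**Definition 1** ([7]). A sketch is *$\varepsilon$-differentially private* if, for every seed, $\mathcal P_x(A)\le e^\varepsilon\mathcal P_y(A)$ for all events $A$ whenever $\Vert x-y\Vert_1\le1$.

**Lemma 1** (Laplace mechanism [7]). *If every column of $S$ has $\ell_1$-norm at most 1, then $Sx+\eta$ with independent $\operatorname{Lap}(1/\varepsilon)$ noise entries is $\varepsilon$-differentially private.*

### 3.3 Updatable Sketches

**Definition 2.** A sketch is *updatable* if, for every seed and every $v\in\mathbb R^d$, some possibly randomized map on messages transforms $\mathcal P_x$ into $\mathcal P_{x+v}$ for all $x$.

For $Sx+\eta$, the map adds $Sv$. The entries of $\eta$ may be dependent, and their joint distribution may depend on $S$.

### 3.4 Random Walks

Let $W_\tau$ be the walk on $\mathbb Z^d$ that starts at 0 and jumps at rate 1, with each jump uniform in $\mathcal V$. Let $\Pi$ be the multiset of its jumps up to time $\tau$, and let $N_\tau=|\Pi|$. For square-integrable $f(\Pi)$ and $\theta\in\mathbb R^{\mathcal V}$, the Mecke formula [13, Chapter 4] states
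$$\operatorname E\Big[f(\Pi)\sum_{i\in\Pi}\theta_i\Big]=\tau\operatorname{avg}_i\theta_i\operatorname E[f(\Pi\uplus\{i\})].$$
If we instead sum $\theta_i\theta_j$ over ordered pairs of distinct jumps, the right side becomes $\tau^2\operatorname{avg}_{i,j}\theta_i\theta_j\operatorname E[f(\Pi\uplus\{i,j\})]$.

**Lemma 2.** $\operatorname{avg}_i\big(\operatorname E[f(\Pi\uplus\{i\})]-\operatorname E[f(\Pi)]\big)^2\le\operatorname{Var}[f(\Pi)]/\tau$.

*Proof.* Let $\theta_i$ be the difference in parentheses. The variance of $\sum_{i\in\Pi}\theta_i$ and its covariance with $f(\Pi)$ both equal $\tau\operatorname{avg}_i\theta_i^2$. Apply Cauchy-Schwarz. ∎

## 4 Technical Results

In this section we fix an updatable $\varepsilon$-differentially private sketch, a seed and an integer $M\ge1$. We set $\lambda=\varepsilon M$ and $P_v=\mathcal P_{Mv}$ for $v\in\mathbb Z^d$.

The hard inputs will be random walks with steps of length $M$. We track the information that a message carries about one step when about $\tau$ other steps are unknown. Privacy bounds this information by $\lambda$, and it decreases with $\tau$. It is therefore nearly constant around all but $O(\lambda)$ scales. At the scales where it is nearly constant, we show that the steps cannot be counted accurately.

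### 4.1 Reduction to Additive Noise

Let $\Omega$ be the set of functions $\omega:\mathbb Z^d\to(0,\infty)$ with $\omega(0)=1$ and $|\ln\omega(v)-\ln\omega(v')|\le\lambda\Vert v-v'\Vert_1$. The group $\mathbb Z^d$ acts on $\Omega$, and we write the action additively:
$$(\omega+u)(v):=\omega(v-u)/\omega(-u).$$
For a message $a$, let $L(a)$ be the function $v\mapsto\frac{dP_v}{dP_0}(a)$. By privacy, $L(a)\in\Omega$ almost surely. In the lower bound, $\eta$ denotes $L(a)$ for $a\sim P_0$.

**Lemma 3.** *If $a\sim P_u$, then $L(a)$ is distributed as $\eta+u$. Hence $\eta+u$ has density $\omega\mapsto\omega(u)$ with respect to the distribution of $\eta$.*

*Proof.* See Appendix A.1. ∎

Let $X_\tau=\eta+W_\tau$, where the walk is independent of $\eta$. By Lemma 3, $X_\tau+v$ has density $p_v^\tau(\omega)=\operatorname E[\omega(v+W_\tau)]$. Put $r^\tau_v=p^\tau_v/p^\tau_0$. The definitions give $|\ln r_v^\tau|\le\lambda\Vert v\Vert_1$ and
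$$\operatorname E[f(X_\tau+v)]=\operatorname E[f(X_\tau)\,r_v^\tau(X_\tau)],\qquad r^\tau_u(\omega-v)=\frac{r^\tau_{u+v}(\omega)}{r^\tau_v(\omega)}.\tag{2}$$

### 4.2 Flat Scales

For a uniformly random $i$, independent of everything else, define
$$\ell_\tau=\ln r_i^\tau(X_\tau+i),\qquad D(\tau)=\operatorname E[\ell_\tau],\qquad J(\tau)=-D'(\tau).$$
The value $D(\tau)$ is an average of relative entropies and lies in $[0,\lambda]$. Appendix A.2 shows that $J$ is continuous and non-negative.

**Definition 3.** A scale $\tau>0$ is *flat* if

- (F1) $\sum_{n\ge0}4^nJ(8^n\tau)\le1/\tau$, and
- (F2) with probability at least $1/2$, we have $\ell_\tau-\ell_{8^n\tau}\le n\ln2$ for all integers $n\ge1$.

**Lemma 4.** *The scales that are not flat have logarithmic measure at most $52\lambda$.*

*Proof.* See Appendix A.3. ∎

### 4.3 Counting Steps at a Flat Scale

Let $(\mu,W',N')$ be an independent copy of $(\eta,W,N)$. Write $X=X_\tau$ and $Y=\mu+W'_\tau$. The next lemma says that moving both parties by the same random step is hard to detect, provided that we may discard some of the steps. Its constants do not depend on $\lambda$, although a single likelihood ratio can be as large as $e^\lambda$.

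**Lemma 5.** *If $\tau$ is flat, there are functions $\gamma_i:\Omega\to[0,1]$ with $\operatorname{avg}_i\operatorname E[\gamma_i(X)]\ge1/2$ such that every bounded $Z:\Omega^2\to\mathbb R$ satisfies*
$$\operatorname{avg}_i\operatorname E\big[\gamma_i(X)\gamma_i(Y)\big(Z(X+i,Y+i)-Z(X,Y)\big)\big]\le\frac{18}{\sqrt\tau}\Vert Z(X,Y)\Vert.\tag{3}$$

*Proof.* See Appendix B. ∎

**Lemma 6.** *Let $\tau$ be flat and $\kappa=1/200$. Let $g:\Omega^2\to\mathbb R$ be bounded, with $|g(\omega+i,\omega'+i)-g(\omega,\omega')|\le\kappa$ for all $\omega,\omega',i$. Then*
$$\Vert g(X,Y)-N_\tau-N'_\tau\Vert^2+\Vert g(X_{2\tau},\mu)-N_{2\tau}\Vert^2>\kappa^2\tau.$$

*Proof.* Suppose that both norms are at most $\kappa\sqrt\tau$. Define $F(\omega)=\operatorname E[g(\omega+W_\tau,\mu)]-\tau$.

Condition on $\eta$ and the walk up to time $\tau$. The error $g(X_{2\tau},\mu)-N_{2\tau}$ then has mean $F(X)-N_\tau$. An extra jump $i$ during $(\tau,2\tau]$ changes this mean by $F(X+i)-F(X)-1$. Jensen's inequality and Lemma 2 give
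$$\Vert F(X)-N_\tau\Vert\le\kappa\sqrt\tau,\qquad\operatorname{avg}_i\Vert F(X+i)-F(X)-1\Vert^2\le\kappa^2.$$
The same bounds hold for $Y$ and $N'_\tau$.

Take $Z(\omega,\omega')=F(\omega)+F(\omega')-g(\omega,\omega')$. Then $\Vert Z(X,Y)\Vert\le3\kappa\sqrt\tau$, so the right side of (3) is at most $54\kappa$. On the other hand,
$$\operatorname{avg}_i\operatorname E\big|Z(X+i,Y+i)-Z(X,Y)-2\big|\le3\kappa.$$
The left side of (3) is thus at least $2\operatorname{avg}_i\operatorname E[\gamma_i(X)]^2-3\kappa\ge1/2-3\kappa$. This contradicts $57\kappa<1/2$. ∎

## 5 Private Multi-Scale CountSketch

### 5.1 Description of a Single Block

A CountSketch of width $q$ is a $q\times d$-matrix $U$ with one entry $\pm1$ in each column. The positions are uniform and pairwise independent. The signs are uniform, 4-wise independent, and independent of the positions. It is standard that $\operatorname E\Vert Uz\Vert_2^2=\Vert z\Vert_2^2$ and $\operatorname{Var}[\Vert Uz\Vert_2^2]\le2\Vert z\Vert_2^4/q$; this is the case $s=1$ of the calculation in [20].

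A *block of width $q$ and noise scale $\sigma$* is $Ux$ plus independent $\operatorname{Lap}(\sigma)$ noise in each entry. Its estimator is the squared distance between the two parties' blocks, minus $4q\sigma^2$. The following is a special case of [20, Lemma 3].

**Lemma 7.** *The estimator of a block has mean $t^2$ and variance at most $2t^4/q+16\sigma^2t^2+56q\sigma^4$.*

*Proof.* Let $z=x-y$, and let $\nu$ be the difference of the noise vectors. Its entries are independent and symmetric, with second moment $4\sigma^2$ and fourth moment $72\sigma^4$. The estimator equals $\Vert Uz\Vert_2^2+2\langle Uz,\nu\rangle+(\Vert\nu\Vert_2^2-4q\sigma^2)$. These three terms are uncorrelated, and the last two have mean zero. ∎

### 5.2 The Sketch and the Estimator

Put $h=\log_2(2k/w)$ and $b=h/\varepsilon$. Let $m$ be the largest positive integer with $2^mw\le k/h^4$, or 0 if there is none. In both cases $m\le h$ and $2^{m+1}w>k/h^4$. Let $R$ be the smallest odd integer that is at least $24\ln k$. The sketch consists of the following independent blocks.

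| Blocks | Width | Noise scale |
|---|---|---|
| level $0$ | $w$ | $4/\varepsilon$ |
| levels $j=1,\dots,m$ | $2^jw$ | $4h/\varepsilon$ |
| level $m+1$ | $k+1$ | $4/\varepsilon$ |
| $R$ pilot blocks | $128$ | $4R/\varepsilon$ |

Since $\ln k\le\sqrt w+h\le2h\sqrt w$, we can fix an absolute constant $C_0$ such that $T_0:=C_0wb^2\ge234(4R/\varepsilon)^2$.

Let $\tilde T$ be the median of the pilot estimators. Let $j^*$ be the smallest $j\in\{0,\dots,m\}$ with $\tilde T\le2^{j+1}T_0$, or $m+1$ if there is none. We define $\hat E_{MS}$ to be the estimator of level $j^*$.

**Lemma 8.** *With probability at least $1-k^{-3}$, we have $|\tilde T-t^2|\le t^2/2+T_0$.*

*Proof.* Let $\sigma=4R/\varepsilon$. By Lemma 7, a pilot estimator has standard deviation at most $t^2/8+4\sigma t+85\sigma^2\le t^2/4+117\sigma^2$. By Chebyshev's inequality it satisfies the claimed bound with probability at least $3/4$. By Hoeffding's inequality the median fails with probability at most $e^{-R/8}\le k^{-3}$. ∎

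**Lemma 9.** *The estimator $\hat E_{MS}$ satisfies items 1 and 2 of Theorem 2.*

*Proof.* Let $V_j$ be the variance of the estimator of level $j$. Every level is unbiased, and $j^*$ is independent of the levels. Hence $\hat E_{MS}$ is unbiased, with variance $\operatorname E[V_{j^*}]$. Lemma 7 and $k<2^{m+1}wh^4$ give
$$\begin{aligned}
V_0&\le 2t^4/w+O(b^2t^2+w/\varepsilon^4),\\
V_j&\le 2t^4/(2^jw)+O(b^2t^2+2^jwb^4)\qquad(1\le j\le m),\\
V_{m+1}&\le 2t^4/(k+1)+O(b^2t^2+2^{m+1}wb^4).
\end{aligned}$$
Suppose first that the event of Lemma 8 occurs.

- If $j^*\le m$, then $t^2\le2(\tilde T+T_0)\le2^{j^*+3}T_0$. Thus $t^4/(2^{j^*}w)=O(b^2t^2)$.
- If $j^*\ge1$, then $\frac32t^2\ge\tilde T-T_0\ge2^{j^*-1}T_0$. Thus $2^{j^*}wb^4=O(b^2t^2)$.

In all cases $V_{j^*}\le2t^4/(k+1)+O(b^2t^2+w/\varepsilon^4)$.

If the event fails, we use $V_j\le2t^4+O(b^2t^2+k/\varepsilon^4)$, which holds at every level. Therefore
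$$\operatorname E[V_{j^*}]\le\left(\frac2{k+1}+\frac2{k^3}\right)t^4+O\left(b^2t^2+\frac w{\varepsilon^4}\right).$$
The coefficient of $t^4$ is at most $2/k$, because $k\ge2$. ∎

**Note 3.** The estimator also satisfies (1). Since $wh^4=O(k)$, we have $2^jwh^4=O(k)$ for all $j\le m$. So if the pilot succeeds and $j^*\le m$, then $b^2t^2=O(2^{j^*}wb^4)=O(k/\varepsilon^4)$. At level $m+1$ the noise terms are $O(t^2/\varepsilon^2+k/\varepsilon^4)$ by Lemma 7. For a failed pilot, $k^{-3}b^2t^2=O(t^2/\varepsilon^2)$.

### 5.3 Summing Up

Multiply each block of noise scale $\sigma$ by $1/(\varepsilon\sigma)$, and stack the blocks. The result has the form $Sx+\eta$ with independent $\operatorname{Lap}(1/\varepsilon)$ noise. Every column of $S$ has $\ell_1$-norm
$$\frac14+\frac m{4h}+\frac14+\frac R{4R}\le1,$$
so Lemma 1 gives privacy.

There are at most $k+1+w+2k/h^4+128R$ rows, and each column has $m+2+R=O(\log k)$ non-zeros. As in [20], we count constant time per noise sample and hash evaluation. The running times follow, and Lemma 9 completes the proof of Theorem 2.

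## 6 Optimality

We derive Theorem 3 from a stronger statement, which assumes only a constant probability of success.

**Theorem 4.** *There are absolute constants $c_0,\Lambda_0>0$ such that the following holds. Let $0<\varepsilon\le1$, $\Lambda\ge\Lambda_0$, $t_0\ge1/\varepsilon$ and $d\ge(\varepsilon\Lambda t_0)^2$. No updatable $\varepsilon$-differentially private sketch admits an estimator $\hat t$ with*
$$\Pr\big[|\hat t-t|\le c_0\varepsilon^{-1}\ln\Lambda\big]\ge2/3\qquad\text{whenever }t_0\le t\le\Lambda t_0.$$

*Proof.* Suppose otherwise. We will choose absolute constants $B$, $\zeta\le1$, $n_0$ and $\Lambda_0$, in this order, and set $c_0=\zeta/(208n_0)$.

Replace the sketch by $n_0$ independent copies, with $n_0$ odd, and replace $\hat t$ by the median estimate. The new sketch is updatable and $n_0\varepsilon$-differentially private. Its failure probability is at most $e^{-n_0/18}$. Put
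$$M=\left\lfloor\frac{\ln\Lambda}{104n_0\varepsilon}\right\rfloor,\qquad\lambda=n_0\varepsilon M.$$
For large $\Lambda_0$ we have $M\ge\ln\Lambda/(208n_0\varepsilon)\ge1/\varepsilon$. The permitted error is then at most $\zeta M$.

*Choosing a scale.* The interval $[\Lambda^{1/2}t_0^2/M^2,\ \Lambda^{3/2}t_0^2/M^2]$ has logarithmic measure $\ln\Lambda\ge104\lambda$. By Lemma 4 and Fubini's theorem, it contains a $\tau$ that is flat with probability at least $1/2$ over the seed. This $\tau$ satisfies
$$\sqrt\Lambda/\ln^2\Lambda\le\tau\le d/\sqrt\Lambda.\tag{4}$$

*Estimating the number of steps.* For fixed $v\in\mathbb Z^d$, consider two experiments:

1. $x=M(v+W_\tau)$, $y=M(v+W'_\tau)$ and $N=N_\tau+N'_\tau$.
2. $x=M(v+W_{2\tau})$, $y=Mv$ and $N=N_{2\tau}$.

In both, $N$ is Poisson with mean $2\tau$, and $(x-y)/M$ is a sum of $N$ independent uniform steps. Let $T=t^2/M^2$. Then $T-N$ is twice the sum of the inner products over unordered pairs of steps. Given $N$, these inner products are uncorrelated, with mean 0 and variance $1/d$. Hence
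$$\operatorname E[(T-N)^2]=2\operatorname E[N(N-1)]/d=8\tau^2/d.$$

Let $\mathcal E$ be the event that $\tau\le T\le4\tau$, that $|T-N|\le\zeta\sqrt\tau$, and that $|\hat t/M-\sqrt T|\le\zeta$. For $\Lambda\ge16$, the first condition implies $t\in[t_0,\Lambda t_0]$. By Chebyshev's inequality and (4),
$$\Pr[\mathcal E^c]\le e^{-n_0/18}+o(1)\qquad\text{as }\Lambda\to\infty,$$
uniformly in $\varepsilon,t_0,d$ and $v$. On $\mathcal E$ we have $|(\hat t/M)^2-N|\le6\zeta\sqrt\tau$.

Clip $(\hat t/M)^2$ and $N$ to the interval $2\tau\pm B\sqrt\tau$, obtaining $g_0$ and $\bar N$. As $\tau\ge1$,
$$\Vert N-\bar N\Vert^2\le\frac{\operatorname E[(N-2\tau)^4]}{B^2\tau}\le\frac{14\tau}{B^2},\qquad\Vert g_0-\bar N\Vert^2\le36\zeta^2\tau+4B^2\tau\Pr[\mathcal E^c].$$
Choose $B$ large, $\zeta$ small, and then $n_0$ and $\Lambda_0$ large. In both experiments and for every $v$, we obtain
$$\Vert g_0-N\Vert^2\le\kappa^2\tau/5,\tag{5}$$
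where the expectation includes the seed.

*Making the estimator almost invariant.* For each seed, let $g_1(\omega,\omega')$ be the conditional expectation of $g_0$ given $L(a)=\omega$ and $L(a')=\omega'$, where $(a,a')\sim P_0\otimes P_0$. We take a version with values in the clipping interval. The density of $P_u\otimes P_{u'}$ is a function of $(L(a),L(a'))$, so $g_1$ is also the conditional expectation for every other pair of lattice inputs. By Jensen's inequality, $g_1$ satisfies (5).

Let $g(\omega,\omega')$ be the average of $g_1(\omega+v,\omega'+v)$ over a lattice cube with more than $2B\sqrt\tau/\kappa$ points per side. Shifting both arguments by $i$ changes $g$ by at most $\kappa$.

By Lemma 3, (5) and Jensen's inequality, the sum in Lemma 6 has expectation at most $2\kappa^2\tau/5$ over the seed. But it exceeds $\kappa^2\tau$ whenever $\tau$ is flat, which happens with probability at least $1/2$. This is a contradiction. ∎

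*Proof of Theorem 3.* Let $\hat t=\sqrt{\max\{\hat E,0\}}$, so that $|\hat t-t|\le|\hat E-t^2|/t$. For $\sqrt w/\varepsilon\le t\le\sqrt k/\varepsilon$ we get $\operatorname E[(\hat t-t)^2]\le V+2C/\varepsilon^2$. Apply Markov's inequality and Theorem 4 with $t_0=\sqrt w/\varepsilon$ and $\Lambda=\sqrt{k/w}$. This gives
$$3\left(V+2C/\varepsilon^2\right)\ge c_0^2\varepsilon^{-2}\ln^2\Lambda,$$
which proves the theorem when $C'$ is large. ∎

**Corollary 1.** *For $0<\alpha,\beta<1/2$ there is an $\varepsilon$-differentially private linear sketch with $O(\alpha^{-2}\log(1/\beta))$ rows and update time $O(\log(1/\alpha)\log(1/\beta))$, and an estimator $\hat t$, such that with probability at least $1-\beta$,*
$$|\hat t-t|\le\alpha t+O\big(\varepsilon^{-1}\log(1/\alpha)\log(1/\beta)\big).$$
*Conversely, if $\beta\le1/3$, $\varepsilon\le1$, $d\ge\alpha^{-2}$ and $\alpha$ is small enough, every updatable $\varepsilon$-differentially private sketch needs an additive term $\Omega(\varepsilon^{-1}\log(1/\alpha))$.*

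*Proof.* Take $n=\Theta(\log(1/\beta))$ independent copies of Theorem 2, with $k=\lceil8/\alpha^2\rceil$, $w=1$ and privacy parameter $\varepsilon/n$. For some $B=O(n\varepsilon^{-1}\log k)$, each copy has $|\hat E_{MS}-t^2|\le\alpha t^2+Bt+B^2$ with probability at least $3/4$.

In that case $\sqrt{\max\{\hat E_{MS},0\}}$ is within $\alpha t+2B$ of $t$. Indeed, its error is at most $|\hat E_{MS}-t^2|/t$, which suffices for $t\ge B$, and at most $|\hat E_{MS}-t^2|^{1/2}$, which suffices for $t<B$. Output the median of these estimates.

For the converse, apply Theorem 4 with $t_0=1/\varepsilon$ and $\Lambda=1/\alpha$. In this range $\alpha t\le1/\varepsilon$. ∎

## 7 Comparison

All three estimators below are unbiased, purely private, and have variance at most $2t^4/k$ plus a noise term. The last column gives the resulting additive error for $t$, when $k=\Theta(\alpha^{-2})$ and $\beta$ is constant. Constant factors are omitted.

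| Sketch | Noise term | Update time | Additive error |
|---|---|---|---|
| Private SJLT [20] | $st^2/\varepsilon^2+s^2k/\varepsilon^4$ | $s$ | $\alpha^{-1}/\varepsilon$ |
| Private CountSketch | $t^2/\varepsilon^2+k/\varepsilon^4$ | $1$ | $\alpha^{-1/2}/\varepsilon$ |
| Theorem 2 with $w=1$ | $t^2\log^2k/\varepsilon^2+1/\varepsilon^4$ | $\log k$ | $\log(1/\alpha)/\varepsilon$ |

Our noise term is asymptotically smaller than that of the SJLT at every distance. Our variance bound is asymptotically smaller than (1) whenever $t=o(\sqrt k/(\varepsilon\log k))$, by a factor of order $k$ at $t=0$. By Note 3 we match (1) at all other distances. CountSketch keeps a faster update.

Theorems 2 and 3 together show that, for updatable sketches, lowering the last term of (1) by a large factor $k/w$ multiplies the middle term by exactly $\Theta(\log^2(k/w))$. Two questions remain open: whether sketches that are not updatable can do better, and what the optimal dependence on $\beta$ is in Corollary 1.

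## A Omitted Proofs for Flat Scales

### A.1 Proof of Lemma 3

Draw $a\sim P_0$ and update it by $Mu$, obtaining $a'\sim P_u$. The same update takes $P_v$ to $P_{v+u}$. Hence
$$\frac{dP_{v+u}}{dP_u}(a')=\operatorname E\left[\frac{dP_v}{dP_0}(a)\,\middle|\,a'\right].$$
In particular, $\int(dP_{v+u}/dP_u)^2\,dP_u\le\int(dP_v/dP_0)^2\,dP_0$. The update by $-Mu$ gives the reverse inequality.

A conditional expectation that preserves the second moment equals the variable itself. So, almost surely, $L(a')(v+u)/L(a')(u)=L(a)(v)$ for all $v$. This says that $L(a')=L(a)+u$. The formula for the density follows from $dP_u/dP_0=L(\cdot)(u)$. ∎

### A.2 Primitives

We drop the superscript $\tau$ when it is clear. Inside an expectation, a function written without an argument is evaluated at $X_\tau$.

For $z>0$, let $\psi(z)=z-1-\ln z$. We will use
$$|z-1|\le\sqrt{2\psi(z)}+2\psi(z),\qquad\min\{1,\ln^2z\}\le3\psi(z).\tag{6}$$
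The first inequality follows from $\psi(z)\ge(z-1)^2/(2+2|z-1|)$. For the second, $e^y-1-y\ge y^2/3$ on $[-1,1]$, and $e^y-1-y$ increases as $y$ moves away from 0.

Define
$$Q_{ij}=\frac{r_ir_j}{r_{i+j}},\qquad J_{ij}(\tau)=\operatorname E[r_{i+j}\,\psi(Q_{ij})].$$
Since $\operatorname E[r_{i+j}]=1$, Jensen's inequality gives
$$\psi(\operatorname E[r_ir_j])\le J_{ij}(\tau).\tag{7}$$

**Claim 1.** *$J(\tau)=\operatorname{avg}_{i,j}J_{ij}(\tau)$. Hence $J$ is continuous and non-negative, and $\int_0^\infty J(\tau)\,d\tau\le\lambda$.*

*Proof.* We have $D(\tau)=\operatorname{avg}_i\operatorname E[p_i(\eta)\ln(p_i(\eta)/p_0(\eta))]$ and $\partial_\tau p_v=\operatorname{avg}_j(p_{v+j}-p_v)$. For bounded $\tau$, each $p_v$ is bounded away from 0 and $\infty$ uniformly on $\Omega$. We may therefore differentiate under the expectation:
$$-D'(\tau)=\operatorname{avg}_{i,j}\operatorname E[r_i\ln r_i-r_{i+j}\ln r_i+r_ir_j-r_i].$$
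By (2), $\operatorname E[r_i\ln r_i]=\operatorname E[\ln r_i(X_\tau+i)]=\operatorname E[r_{i+j}\ln(r_{i+j}/r_j)]$. Also $\operatorname E[r_i]=\operatorname E[r_{i+j}]$. Substituting gives the identity. The bound on the integral follows from $0\le D\le\lambda$. ∎

**Claim 2.** *Almost surely, for all $\theta\in\mathbb R^{\mathcal V}$, the ratios evaluated at $X_\tau$ satisfy*
$$\operatorname{avg}_{i,j}\theta_i\theta_j(r_ir_j-r_{i+j})\le\frac1\tau\operatorname{avg}_i\theta_i^2r_i.$$

*Proof.* Fix $\theta$ and condition on $X_\tau$. By the Mecke formula and (2), the sum $\sum_{i\in\Pi}\theta_i$ has conditional mean $\tau\operatorname{avg}_i\theta_ir_i$ and conditional second moment
$$\tau\operatorname{avg}_i\theta_i^2r_i+\tau^2\operatorname{avg}_{i,j}\theta_i\theta_jr_{i+j}.$$
The inequality says that its conditional variance is non-negative. It holds almost surely for all rational $\theta$, and then for all $\theta$ by continuity. ∎

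### A.3 Proof of Lemma 4

By Claim 1,
$$\int_0^\infty\sum_{n\ge0}4^nJ(8^n\tau)\,d\tau\le\sum_{n\ge0}2^{-n}\lambda=2\lambda.$$
The integrand exceeds $1/\tau$ wherever (F1) fails. So (F1) fails on a set of logarithmic measure at most $2\lambda$.

For (F2), fix $\tau\in[1,8)$. For $n\in\mathbb Z$ put $\tau_n=8^n\tau$ and $\Delta_n=\ell_{\tau_n}-\ell_{\tau_{n+1}}$. The increment of the walk after time $\tau_n$ is independent of $X_{\tau_n}$, so (2) gives
$$\operatorname E[e^{-\Delta_n}]=\operatorname{avg}_i\operatorname E\big[r_i^{\tau_{n+1}}(X_{\tau_{n+1}})\big]=1.$$
The function $e^{-y}-1+y$ is non-negative, and its derivative exceeds $1/4$ for $y\ge1/3$. Thus $(y-1/3)_+\le4(e^{-y}-1+y)$, and
$$\operatorname E\Big[\sum_{n}(\Delta_n-1/3)_+\Big]\le4\sum_n\operatorname E[\Delta_n]=4\sum_n\big(D(\tau_n)-D(\tau_{n+1})\big)\le4\lambda.$$

Call $n$ *bad* if $\Delta_n+\dots+\Delta_{n+l-1}>l\ln2$ for some $l\ge1$. On such an interval of indices, the terms $(\Delta_{n'}-1/3)_+$ sum to more than $l/3$. Any finite set of bad indices can be covered by disjoint intervals of this kind, by repeatedly starting at the smallest uncovered index. So the number of bad indices is at most $3\sum_n(\Delta_n-1/3)_+$, which has expectation at most $12\lambda$.

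If (F2) fails at $\tau_n$, then $n$ is bad with probability greater than $1/2$. This happens for at most $24\lambda$ values of $n$. Integrating over $\tau\in[1,8)$, we see that (F2) fails on a set of logarithmic measure at most $24\lambda\ln8<50\lambda$. ∎

## B Omitted Proof of Lemma 5

### B.1 The Weights

Fix a flat $\tau$ and put $\tau_n=8^n\tau$. We cap the likelihood ratio at scale $\tau$ by the ratios at all larger scales. With an independent walk $\widetilde W$, define
$$u_i(\omega)=\operatorname E\Big[\inf_{n\ge0}2^n\,r_i^{\tau_n}\big(\omega+\widetilde W_{\tau_n-\tau}\big)\Big],\qquad\gamma_i(\omega)=\frac{u_i(\omega+i)}{r_i(\omega+i)}.$$
The term $n=0$ shows that $0\le u_i\le r_i$, so $\gamma_i\in[0,1]$. By (2), every bounded $f$ satisfies
$$\operatorname E[f(X)\,u_i(X)]=\operatorname E[f(X+i)\,\gamma_i(X)].\tag{8}$$
By (F2),
$$\operatorname{avg}_i\operatorname E[\gamma_i(X)]=\operatorname E\Big[\inf_{n\ge0}2^ne^{\ell_{\tau_n}-\ell_\tau}\Big]\ge\frac12.$$

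Write $\nabla_j\gamma_i(\omega)=\gamma_i(\omega+j)-\gamma_i(\omega)$.

**Claim 3.** $\operatorname{avg}_{i,j}\operatorname E[(\nabla_j\gamma_i)^2]\le7/\tau$.

*Proof.* Define
$$f_i(\omega,z)=\operatorname E\Big[\min\Big\{1,\ z^{-1}\inf_{n\ge1}2^nr_i^{\tau_n}\big(\omega+\widetilde W_{\tau_n-8\tau}\big)\Big\}\Big].$$
This function takes values in $[0,1]$ and is 1-Lipschitz in $\ln z$. Splitting the walk at time $7\tau$ gives
$$\gamma_i(\omega)=\operatorname E\big[f_i\big(\omega+i+\widetilde W_{7\tau},\,r_i(\omega+i)\big)\big].$$
We replace $\omega$ by $\omega+j$ in the two arguments, one at a time.

In the first argument, this adds a jump $j$ to the walk. By Lemma 2, the squared change averages over $j$ to at most $1/(7\tau)$.

The second argument is multiplied by $r_i(\omega+i+j)/r_i(\omega+i)$, which equals $Q_{ij}(\omega+i+j)$ by (2). By (6), the squared change is at most $3\psi(Q_{ij}(\omega+i+j))$. At $\omega=X$, this has expectation $3J_{ij}(\tau)$.

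The total is at most $2/(7\tau)+6J(\tau)$, and $J(\tau)\le1/\tau$ by (F1). ∎

### B.2 Covariance Bounds

Let $\xi_i=u_i-\gamma_i$ and $K_{ij}=\operatorname E[\xi_i\xi_j]$. Put $\chi_i=u_i/r_i\in[0,1]$, and define
$$A_{ij}=\operatorname E[\chi_i\chi_j(r_ir_j-r_{i+j})],\qquad G_{ij}=\operatorname E[\nabla_j\gamma_i\,\nabla_i\gamma_j].$$
By (2),
$$A_{ij}=\operatorname E[u_iu_j]-\operatorname E[\gamma_i(X+j)\gamma_j(X+i)].\tag{9}$$
By (8), $\operatorname E[u_i\gamma_j]=\operatorname E[\gamma_i(X)\gamma_j(X+i)]$, and likewise with $i$ and $j$ exchanged. Expanding $K_{ij}$ and $G_{ij}$ now gives
$$K_{ij}=A_{ij}+G_{ij}.\tag{10}$$
We have $|G_{ij}|\le1$. Claim 3 and Cauchy-Schwarz give $\operatorname{avg}_{i,j}|G_{ij}|\le7/\tau$.

**Claim 4.** *For every $\theta\in[0,1]^{\mathcal V}$, we have $\operatorname{avg}_{i,j}\theta_i\theta_jK_{ij}\le8/\tau$.*

*Proof.* Apply Claim 2 to the vector $(\theta_i\chi_i(X))_i$ and take expectations. This gives
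$$\operatorname{avg}_{i,j}\theta_i\theta_jA_{ij}\le\tau^{-1}\operatorname{avg}_i\operatorname E[r_i]=1/\tau.$$
The matrix $G$ contributes at most $7/\tau$. ∎

**Claim 5.** $\operatorname{avg}_{i,j}K_{ij}^2\le144/\tau$.

*Proof.* Let $H_{ij}=\operatorname E[u_iu_j]\ge0$. By (9), $H_{ij}-1\le A_{ij}\le H_{ij}$.

Suppose that $H_{ij}\le2$, so that $|A_{ij}|\le2$. By (6) and Jensen's inequality,
$$|A_{ij}|\le\operatorname E[r_{i+j}|Q_{ij}-1|]\le\sqrt{2J_{ij}(\tau)}+2J_{ij}(\tau).$$
Use this bound if $J_{ij}(\tau)\le1$, and $|A_{ij}|\le2$ otherwise. In both cases $A_{ij}^2\le12J_{ij}(\tau)$.

Suppose instead that $2^{n+1}<H_{ij}\le2^{n+2}$ for some $n\ge0$. From $u_j\le r_j$, the definition of $u_i$, and two applications of (2),
$$H_{ij}\le\operatorname E[u_i(X+j)]\le2^n\operatorname E\big[r_i^{\tau_n}(X_{\tau_n}+j)\big]=2^n\operatorname E\big[(r_i^{\tau_n}r_j^{\tau_n})(X_{\tau_n})\big].$$
The last expectation therefore exceeds 2. By (7) at scale $\tau_n$, we get $J_{ij}(\tau_n)\ge\psi(2)>16/53$. Hence $A_{ij}^2\le4^{n+2}\le53\cdot4^nJ_{ij}(\tau_n)$.

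Combining the two cases with Claim 1 and (F1),
$$\operatorname{avg}_{i,j}A_{ij}^2\le12J(\tau)+53\sum_{n\ge0}4^nJ(\tau_n)\le65/\tau.$$
Since $\operatorname{avg}_{i,j}G_{ij}^2\le7/\tau$, (10) gives $\operatorname{avg}_{i,j}K_{ij}^2\le2(65+7)/\tau$. ∎

### B.3 Conclusion of the Proof

Apply (8) to each of the independent variables $X$ and $Y$. The left side of (3) becomes $\operatorname E[Z(X,Y)\,\Xi]$, where
$$\begin{aligned}
\Xi&=\operatorname{avg}_i\big(u_i(X)u_i(Y)-\gamma_i(X)\gamma_i(Y)\big)\\
&=\operatorname{avg}_i\xi_i(X)\xi_i(Y)+\operatorname{avg}_i\xi_i(X)\gamma_i(Y)+\operatorname{avg}_i\gamma_i(X)\xi_i(Y).
\end{aligned}$$
By independence, the first term has second moment $\operatorname{avg}_{i,j}K_{ij}^2\le144/\tau$. For the second term, condition on $Y$ and apply Claim 4 with $\theta_i=\gamma_i(Y)$. Its second moment is at most $8/\tau$, and the third term is symmetric. Hence
$$\Vert\Xi\Vert\le(12+2\sqrt8)/\sqrt\tau<18/\sqrt\tau,$$
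and (3) follows by Cauchy-Schwarz. ∎
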